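\documentclass[conference,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A skew-symmetry proof of local ultimate boundedness in concurrent learning-based approximate optimal regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability proof for the concurrent learning-based actor-critic regulator of Kamalapurkar, Walters, and Dixon expands the Bellman error about the ideal weights and cancels the resulting cubic terms against an expansion of the actor update law. This paper gives a proof that needs neither expansion. Along any solution, the two weight update laws form a linear system in which the nonlinear coupling is a skew-symmetric matrix. The coupling therefore drops out of the energy balance about every constant weight vector. The state, the estimation errors, and the policy error are shown to be uniformly ultimately bounded under the original gain conditions. Like the original theorem, the result is local. It requires full-rank recorded data, a uniform rank condition at the sampled points, and an approximation domain that is large relative to the initial error and to a residual radius. The original value of that radius is corrected.
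\end{abstract}

\section{Introduction}

Online actor-critic methods approximate an optimal feedback law while that law is being applied to the plant. A critic adjusts an estimate of the value function to reduce the Bellman error (BE), and an actor adjusts the policy to follow the critic. Since the plant and the two learners evolve together, their stability has to be established jointly.

In results such as \cite{VL} and \cite{Bhasin}, stability is obtained under persistence of excitation (PE). Concurrent learning \cite{CJ} replaces PE in parameter estimation by a rank condition on recorded data. Kamalapurkar, Walters, and Dixon \cite{KWD} (see also \cite{KWD16}) used an identifier of this kind to evaluate the BE at states that the plant does not visit. Their main theorem states that, under two rank conditions and four gain conditions, the closed loop is uniformly ultimately bounded (UUB) without PE.

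Most of the work in that proof lies in differentiating the Lyapunov function. The Hamilton-Jacobi-Bellman (HJB) equation is subtracted from the BE, and the difference is expanded in the weight errors \cite[(27), (28)]{KWD}. The nonlinear part of the actor law is then multiplied out, the cubic terms of the two expansions are matched, and the remaining terms are bounded one at a time. Later analyses of related schemes group the constants more economically, but start from the same expansion (cf. \cite[(17)]{StaF}, \cite[(21)]{Track}, and, recently, \cite[(32), (34)]{Safe}).

In this paper, the cancellation is identified before the ideal weights are introduced. The control cost in the critic law and the nonlinear part of the actor law are $-B^{T}\hat{W}_{a}$ and $B\hat{W}_{c}$ for one matrix $B(t)$. When $B$ is kept as a coefficient, the passage to error coordinates is the shift of a linear system, and the cancellation is the identity $a^{T}Bc=c^{T}B^{T}a$. No product of three weights is multiplied out, and the resulting inequality (Lemma \ref{lem:energy}) uses neither the HJB equation nor any approximation property. Bounding its two forcing vectors gives the local theorem of \cite{KWD} with the same gain conditions and one corrected radius (Theorem \ref{thm:main} and Remark \ref{rem:compare}). If the state and the least-squares gain are known to remain in compact sets, the lemma gives the UUB property at once, under a single gain condition (Remark \ref{rem:zero}).

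The controller, the Lyapunov function, the constants, and the final use of Young's inequality are those of \cite{KWD}. An actor term designed to cancel part of a Lyapunov derivative appears already in \cite{VL}. Skew-symmetric couplings are classical in adaptive control \cite{MN}, and energy-conserving nonlinearities are a classical route to boundedness of forced dissipative systems \cite{Lorenz}. The exit-time argument, which replaces the induction over time in \cite[Remark 1]{KWD}, is standard (cf. \cite[Section 4.8]{Khalil}). The contribution here is the skew-symmetric form of the weight dynamics and the proof based on it.

\section{Problem Formulation}

The plant is
\begin{equation}
\dot{x}=f(x)+g(x)\hat{u},\qquad x\in\mathbb{R}^{n},\ \hat{u}\in\mathbb{R}^{m},\label{eq:plant}
\end{equation}
and the cost is $\int_{t_{0}}^{\infty}(x^{T}Qx+\hat{u}^{T}R\hat{u})\,dt$, with $Q$ and $R$ symmetric and positive definite. Let $\underline{q}\triangleq\lambda_{\min}(Q)$ and $G\triangleq gR^{-1}g^{T}$. Norms are Euclidean or induced, and gradients are row vectors. As in \cite{KWD}, the optimal value function $V^{*}\geq0$ is taken to be continuously differentiable, with $V^{*}(0)=0$, and to satisfy the HJB equation
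\begin{equation}
\nabla V^{*}f+x^{T}Qx-\tfrac{1}{4}\nabla V^{*}G\nabla V^{*T}=0.\label{eq:HJB}
\end{equation}
The optimal policy is $u^{*}=-\frac{1}{2}R^{-1}g^{T}\nabla V^{*T}$. Any zero of $V^{*}$ is a critical point, at which (\ref{eq:HJB}) gives $x^{T}Qx=0$. Hence, $V^{*}$ is positive definite.

Throughout, a radius $\overline{Z}>0$ and a compact set $\chi\supset\{x:\|x\|\leq\overline{Z}\}$ are fixed. For a continuous function $h$ of the state, $\overline{\|h\|}$ denotes any upper bound for $\|h\|$ on $\chi$.

\begin{assumption}[{\cite[Assumption 1 and (29)]{KWD}}]\label{ass:plant}
The drift is $f=Y\theta^{*}$, where $\theta^{*}\in\mathbb{R}^{p}$ is unknown. The functions $Y$ and $g$ are known and continuous, and $\|f(x)\|\leq L_{f}\|x\|$ and $\|Y(x)\|\leq L_{Y}\|x\|$ on $\chi$.
\end{assumption}

\section{System Identification}

\subsection{Parameter update from recorded data}

\begin{assumption}\label{ass:stack}
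States $\xi_{j}$, inputs $u_{j}$, and derivatives $\dot{\xi}_{j}=f(\xi_{j})+g(\xi_{j})u_{j}$, $j=1,\dots,M$, have been recorded, and $S\triangleq\sum_{j}Y(\xi_{j})^{T}Y(\xi_{j})$ satisfies $\underline{y}\triangleq\lambda_{\min}(S)>0$.
\end{assumption}

With $\tilde{x}\triangleq x-\hat{x}$, the identifier is
\begin{align}
\dot{\hat{x}} & =Y\hat{\theta}+g\hat{u}+k_{x}\tilde{x},\nonumber\\
\Gamma_{\theta}^{-1}\dot{\hat{\theta}} & =Y^{T}\tilde{x}+k_{\theta}\sum_{j=1}^{M}Y(\xi_{j})^{T}\bigl(\dot{\xi}_{j}-g(\xi_{j})u_{j}-Y(\xi_{j})\hat{\theta}\bigr),\label{eq:id}
\end{align}
where $k_{\theta}>0$, and $k_{x}$ and $\Gamma_{\theta}$ are constant symmetric positive definite matrices. Let $\underline{k_{x}}\triangleq\lambda_{\min}(k_{x})$.

\subsection{Convergence analysis}

In terms of $\tilde{\theta}\triangleq\theta^{*}-\hat{\theta}$, the identifier reads $\dot{\tilde{x}}=-k_{x}\tilde{x}+Y\tilde{\theta}$ and $\Gamma_{\theta}^{-1}\dot{\tilde{\theta}}=-Y^{T}\tilde{x}-k_{\theta}S\tilde{\theta}$. The terms containing $Y$ cancel in the derivative of $V_{0}\triangleq\frac{1}{2}\|\tilde{x}\|^{2}+\frac{1}{2}\tilde{\theta}^{T}\Gamma_{\theta}^{-1}\tilde{\theta}$, so that
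\begin{equation}
\dot{V}_{0}\leq-\underline{k_{x}}\|\tilde{x}\|^{2}-k_{\theta}\underline{y}\|\tilde{\theta}\|^{2}.\label{eq:V0}
\end{equation}
In Section \ref{sec:stab}, the actor and the critic are handled by the same calculation.

\section{Approximate Optimal Control}

\subsection{Value function approximation}

\begin{assumption}\label{ass:NN}
The basis $\sigma:\mathbb{R}^{n}\to\mathbb{R}^{L}$ is continuously differentiable, and $V^{*}=W^{*T}\sigma+\epsilon$, where $\|W^{*}\|\leq\overline{W}$ for some $\overline{W}>0$, and $\|\epsilon'\|\leq\bar{\epsilon}'$ on $\chi$.
\end{assumption}

A prime denotes the derivative with respect to the state. The critic and actor weights $\hat{W}_{c},\hat{W}_{a}\in\mathbb{R}^{L}$ define the value estimate $\hat{W}_{c}^{T}\sigma$ and the policy
\begin{equation}
\hat{u}=-\tfrac{1}{2}R^{-1}g^{T}\sigma'^{T}\hat{W}_{a}.\label{eq:u}
\end{equation}
With the symmetric matrix $G_{\sigma}\triangleq\sigma'G\sigma'^{T}$, the regressor $\omega\triangleq\sigma'(Y\hat{\theta}+g\hat{u})$ and the approximate BE $\hat{\delta}\triangleq\omega^{T}\hat{W}_{c}+\hat{u}^{T}R\hat{u}+x^{T}Qx$ are
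\begin{align}
\omega & =\sigma'Y\hat{\theta}-\tfrac{1}{2}G_{\sigma}\hat{W}_{a},\label{eq:omega}\\
\hat{\delta} & =\omega^{T}\hat{W}_{c}+\tfrac{1}{4}\hat{W}_{a}^{T}G_{\sigma}\hat{W}_{a}+x^{T}Qx.\label{eq:BE}
\end{align}

\subsection{Learning at sampled states}

Let $x_{1},\dots,x_{N}\in\chi$ be the sampled points, and let $x_{0}\triangleq x(t)$ be the current state. A subscript $i$ indicates evaluation at $x_{i}$. Define
\[
\rho_{i}\triangleq1+\nu\omega_{i}^{T}\Gamma\omega_{i},\qquad s_{i}\triangleq k_{i}\omega_{i}/\rho_{i},
\]
where $k_{0}\triangleq\eta_{c1}$ and $k_{i}\triangleq\eta_{c2}/N$ for $i\geq1$. Sums without limits run over $i=0,\dots,N$. The update laws \cite[(24), (26)]{KWD} are
\begin{align}
\dot{\hat{W}}_{c} & =-\Gamma\sum s_{i}\hat{\delta}_{i},\label{eq:critic}\\
\dot{\hat{W}}_{a} & =-\eta_{a1}(\hat{W}_{a}-\hat{W}_{c})-\eta_{a2}\hat{W}_{a}+\tfrac{1}{4}\sum G_{\sigma i}\hat{W}_{a}s_{i}^{T}\hat{W}_{c},\label{eq:actor}\\
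\dot{\Gamma} & =\alpha\,(\beta\Gamma-\Gamma s_{0}\omega_{0}^{T}\Gamma),\qquad0\prec\Gamma(t_{0})\preceq\overline{\Gamma}I,\label{eq:Gamma}
\end{align}
where $\eta_{c1},\eta_{c2},\eta_{a1},\eta_{a2},\nu,\beta,\overline{\Gamma}>0$, the matrix $\Gamma$ evolves in the symmetric positive definite cone, and $\alpha$ is the indicator of $\|\Gamma\|\leq\overline{\Gamma}$.

Since the indicator is discontinuous, any value $\alpha\in[0,1]$ is allowed when $\|\Gamma\|=\overline{\Gamma}$. This only enlarges the set of solutions. Solutions are locally absolutely continuous, and relations involving derivatives hold almost everywhere. The closed loop is then an upper semicontinuous differential inclusion with nonempty compact convex values. For such inclusions, local solutions exist, and a maximal solution that stays in a compact subset of the state space is defined for all $t\geq t_{0}$ \cite[\S7]{Filippov}.

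\begin{assumption}\label{ass:rank}
There is a constant $\underline{c}>0$ such that $\frac{1}{N}\sum_{i=1}^{N}\omega_{i}\omega_{i}^{T}/\rho_{i}\succeq\underline{c}I$ along the solution.\footnote{In \cite{KWD}, full rank is assumed at each time, and $\underline{c}$ is the infimum of the least eigenvalue. The gain conditions there divide by $\underline{c}$, so $\underline{c}>0$ is also part of that hypothesis.}
\end{assumption}

\section{Stability analysis}\label{sec:stab}

Along a solution, define the functions of time
\[
A\triangleq\sum s_{i}\omega_{i}^{T},\quad B\triangleq\tfrac{1}{4}\sum G_{\sigma i}\hat{W}_{a}s_{i}^{T},\quad b\triangleq\sum s_{i}x_{i}^{T}Qx_{i}.
\]
By (\ref{eq:BE}), the update laws (\ref{eq:critic}) and (\ref{eq:actor}) are exactly
\begin{equation}
\begin{aligned}
\Gamma^{-1}\dot{\hat{W}}_{c} & =-A\hat{W}_{c}-B^{T}\hat{W}_{a}-b,\\
\dot{\hat{W}}_{a} & =B\hat{W}_{c}+\eta_{a1}\hat{W}_{c}-(\eta_{a1}+\eta_{a2})\hat{W}_{a}.
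\end{aligned}\label{eq:linear}
\end{equation}

\begin{lem}\label{lem:energy}
Let Assumption \ref{ass:rank} hold. For any constant $W\in\mathbb{R}^{L}$, let $\tilde{W}_{c}\triangleq W-\hat{W}_{c}$, $\tilde{W}_{a}\triangleq W-\hat{W}_{a}$, and $E\triangleq\frac{1}{2}\tilde{W}_{c}^{T}\Gamma^{-1}\tilde{W}_{c}+\frac{1}{2}\|\tilde{W}_{a}\|^{2}$. Then
\begin{align}
\dot{E}\leq{} & -\eta_{c2}\underline{c}\|\tilde{W}_{c}\|^{2}-(\eta_{a1}+\eta_{a2})\|\tilde{W}_{a}\|^{2}\nonumber\\
 & +\eta_{a1}\tilde{W}_{a}^{T}\tilde{W}_{c}+\tilde{W}_{c}^{T}e_{c}+\tilde{W}_{a}^{T}e_{a},\label{eq:E}
\end{align}
where $e_{c}\triangleq(A+B^{T})W+b$ and $e_{a}\triangleq\eta_{a2}W-BW$.
\end{lem}
\begin{IEEEproof}
Shifting (\ref{eq:linear}) by $W$ gives
\begin{align*}
\Gamma^{-1}\dot{\tilde{W}}_{c} & =-A\tilde{W}_{c}-B^{T}\tilde{W}_{a}+e_{c},\\
\dot{\tilde{W}}_{a} & =B\tilde{W}_{c}+\eta_{a1}\tilde{W}_{c}-(\eta_{a1}+\eta_{a2})\tilde{W}_{a}+e_{a}.
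\end{align*}
When these are multiplied by $\tilde{W}_{c}^{T}$ and $\tilde{W}_{a}^{T}$ and added, the terms $-\tilde{W}_{c}^{T}B^{T}\tilde{W}_{a}$ and $\tilde{W}_{a}^{T}B\tilde{W}_{c}$ cancel. By (\ref{eq:Gamma}),
\begin{equation}
\tfrac{d}{dt}\Gamma^{-1}=\alpha\,(s_{0}\omega_{0}^{T}-\beta\Gamma^{-1})\preceq s_{0}\omega_{0}^{T},\label{eq:Gammainv}
\end{equation}
where $s_{0}\omega_{0}^{T}\succeq0$. Assumption \ref{ass:rank} gives $A\succeq s_{0}\omega_{0}^{T}+\eta_{c2}\underline{c}I$. Hence, $\frac{1}{2}\frac{d}{dt}\Gamma^{-1}-A\preceq-\eta_{c2}\underline{c}I$, and (\ref{eq:E}) follows.
\end{IEEEproof}

Except in Remark \ref{rem:zero}, the lemma is used with $W=W^{*}$. Let
\[
Z\triangleq[x^{T},\tilde{W}_{c}^{T},\tilde{W}_{a}^{T},\tilde{x}^{T},\tilde{\theta}^{T}]^{T},\qquad V_{L}\triangleq V^{*}+E+V_{0}.
\]
Let $\underline{\Gamma}>0$ be any constant such that
\begin{equation}
\underline{\Gamma}I\preceq\Gamma(t)\preceq\overline{\Gamma}I\label{eq:Gbound}
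\end{equation}
as long as $\|Z\|$ has not exceeded $\overline{Z}$.\footnote{Such a constant exists, by the usual least-squares argument (cf. \cite[Lemma 1]{StaF}). The upper bound holds because $\Gamma$ is frozen whenever $\|\Gamma\|>\overline{\Gamma}$. By (\ref{eq:omega}), $\|\omega_{0}\|$ has a bound $\overline{\omega}$ on the ball $\|Z\|\leq\overline{Z}$. For a unit vector $v$, (\ref{eq:Gammainv}) shows that $v^{T}\Gamma^{-1}v$ cannot increase while it exceeds $\eta_{c1}\overline{\omega}^{2}/\beta$. Thus $\underline{\Gamma}=\min\{\lambda_{\min}(\Gamma(t_{0})),\beta/(\eta_{c1}\overline{\omega}^{2})\}$ will do.} Since $\rho_{i}\geq2\sqrt{\nu\underline{\Gamma}}\,\|\omega_{i}\|$ under (\ref{eq:Gbound}),
\[
\|s_{i}\|\leq\bar{s}_{i}\triangleq k_{i}/\bigl(2\sqrt{\nu\underline{\Gamma}}\bigr).
\]
On a closed ball, a continuous positive definite function lies between two class $\mathcal{K}$ functions of the norm \cite[Lemma 4.3]{Khalil}. Applying this fact to $V_{L}$ with $\Gamma=\overline{\Gamma}I$ and with $\Gamma=\underline{\Gamma}I$ gives class $\mathcal{K}$ functions $\underline{v}$ and $\overline{v}$ such that
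\[
\underline{v}(\|Z\|)\leq V_{L}\leq\overline{v}(\|Z\|)
\]
whenever $\|Z\|\leq\overline{Z}$ and (\ref{eq:Gbound}) holds.

Let $\Delta\triangleq W^{*T}\sigma'f+x^{T}Qx-\frac{1}{4}W^{*T}G_{\sigma}W^{*}$ be the residual of $W^{*T}\sigma$ in (\ref{eq:HJB}). In the present notation, the constants of \cite{KWD} are
\begin{gather*}
\vartheta_{1}\triangleq\tfrac{1}{2}\bar{s}_{0}L_{f}\bar{\epsilon}',\qquad\vartheta_{2}\triangleq\tfrac{1}{2}\overline{W}\textstyle\sum_{i=1}^{N}\bar{s}_{i}\|\sigma_{i}'Y_{i}\|,\\
\vartheta_{3}\triangleq\tfrac{1}{2}\bar{s}_{0}\overline{W}L_{Y}\overline{\|\sigma'\|},\qquad\vartheta_{4}\triangleq\tfrac{1}{4}\overline{\|\epsilon'G\epsilon'^{T}\|},\\
\vartheta_{5}\geq\bigl\|s_{0}\epsilon_{0}'f_{0}+\textstyle\sum s_{i}\Delta_{i}\bigr\|,\\
\vartheta_{6}\triangleq\tfrac{1}{2}\overline{\|\nabla V^{*}G\sigma'^{T}\|}+\vartheta_{7}\overline{W}^{2}+\eta_{a2}\overline{W},\\
\vartheta_{7}\triangleq\tfrac{1}{4}\bar{s}_{0}\overline{\|G_{\sigma}\|}+\tfrac{1}{4}\textstyle\sum_{i=1}^{N}\bar{s}_{i}\|G_{\sigma i}\|.
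\end{gather*}
Here $\vartheta_{5}$ is any constant bound that is valid as long as $\|Z\|$ has not exceeded $\overline{Z}$. One exists because the $s_{i}$ are bounded and $\chi$ is compact.\footnote{By (\ref{eq:HJB}), $\Delta+\epsilon'f=\frac{1}{2}W^{*T}\sigma'G\epsilon'^{T}+\frac{1}{4}\epsilon'G\epsilon'^{T}$, so $\vartheta_{5}$ bounds the same vector as in \cite{KWD}. The proof does not use this identity.}

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:plant}--\ref{ass:rank} hold, and suppose that, for some $\zeta_{1},\zeta_{2}>0$, the four numbers
\begin{equation}
\begin{aligned}
\iota_{x} & \triangleq\underline{q}-\vartheta_{1},\\
\iota_{\theta} & \triangleq k_{\theta}\underline{y}-\vartheta_{2}/\zeta_{1}-\vartheta_{3}\overline{Z},\\
\iota_{a} & \triangleq\tfrac{1}{2}\eta_{a1}+\eta_{a2}-\vartheta_{7}\overline{W}\bigl(1+\tfrac{1}{2\zeta_{2}}\bigr),\\
\iota_{c} & \triangleq\eta_{c2}\underline{c}-\vartheta_{1}-\zeta_{1}\vartheta_{2}-\vartheta_{3}\overline{Z}-\tfrac{1}{2}(\eta_{a1}+\zeta_{2}\vartheta_{7}\overline{W})
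\end{aligned}\label{eq:gains}
\end{equation}
are positive. Define
\begin{gather*}
\iota\triangleq\frac{\vartheta_{5}^{2}}{2\iota_{c}}+\frac{\vartheta_{6}^{2}}{2\iota_{a}}+\vartheta_{4},\qquad v_{l}\triangleq\min\Bigl\{\iota_{x},\frac{\iota_{c}}{2},\frac{\iota_{a}}{2},\underline{k_{x}},\iota_{\theta}\Bigr\},\\
\mu\triangleq\sqrt{\iota/v_{l}},\qquad r_{0}\triangleq\max\{\|Z(t_{0})\|,\mu\},
\end{gather*}
and suppose that
\begin{equation}
r_{0}<\overline{Z},\qquad\overline{v}(r_{0})\leq\underline{v}(\overline{Z}).\label{eq:domain}
\end{equation}
Then every maximal solution of (\ref{eq:plant}), (\ref{eq:id}), (\ref{eq:u}), and (\ref{eq:critic})--(\ref{eq:Gamma}) is defined for all $t\geq t_{0}$ and satisfies $\|Z(t)\|<\overline{Z}$. Moreover, $Z$ is UUB: for every $r\in(\mu,\overline{Z}]$,
\begin{equation}
\underline{v}(\|Z(t)\|)\leq\overline{v}(r)\quad\text{for }t-t_{0}\geq T_{r}\triangleq\frac{\overline{v}(r_{0})}{v_{l}(r^{2}-\mu^{2})}.\label{eq:UUB}
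\end{equation}
In particular, $\limsup_{t\to\infty}\|Z(t)\|\leq\underline{v}^{-1}(\overline{v}(\mu))$. The policy error is UUB as well, since, everywhere on $\chi$,
\begin{equation}
\|\hat{u}-u^{*}\|\leq\tfrac{1}{2}\overline{\|R^{-1}g^{T}\|}\bigl(\overline{\|\sigma'\|}\,\|Z(t)\|+\bar{\epsilon}'\bigr).\label{eq:policy}
\end{equation}
\end{thm}

\begin{IEEEproof}
Consider an interval starting at $t_{0}$ on which $\|Z\|\leq\overline{Z}$. On this interval, $x\in\chi$ and (\ref{eq:Gbound}) holds.

\emph{The forcing vectors.} Since $\|B\|\leq\vartheta_{7}\|\hat{W}_{a}\|$,
\[
\|e_{a}\|\leq\eta_{a2}\overline{W}+\vartheta_{7}\overline{W}\bigl(\overline{W}+\|\tilde{W}_{a}\|\bigr).
\]
By (\ref{eq:omega}) and the definition of $\Delta$,
\begin{align*}
e_{c} & =\sum s_{i}\bigl(W^{*T}\sigma_{i}'Y_{i}\hat{\theta}+x_{i}^{T}Qx_{i}-\tfrac{1}{4}W^{*T}G_{\sigma i}\hat{W}_{a}\bigr)\\
 & =\sum s_{i}\bigl(\Delta_{i}-W^{*T}\sigma_{i}'Y_{i}\tilde{\theta}+\tfrac{1}{4}W^{*T}G_{\sigma i}\tilde{W}_{a}\bigr).
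\end{align*}
Since $\|\sum s_{i}\Delta_{i}\|\leq\vartheta_{5}+2\vartheta_{1}\|x\|$ and $\|Y_{0}\|\leq L_{Y}\overline{Z}$,
\[
\|e_{c}\|\leq\vartheta_{5}+2\vartheta_{1}\|x\|+2(\vartheta_{2}+\vartheta_{3}\overline{Z})\|\tilde{\theta}\|+\vartheta_{7}\overline{W}\|\tilde{W}_{a}\|.
\]

\emph{The Lyapunov inequality.} By (\ref{eq:u}) and Assumption \ref{ass:NN}, $g\hat{u}=-\frac{1}{2}G(\nabla V^{*}-\epsilon')^{T}+\frac{1}{2}G\sigma'^{T}\tilde{W}_{a}$. Hence, (\ref{eq:HJB}) gives
\begin{align}
\dot{V}^{*}={} & -x^{T}Qx-\tfrac{1}{4}(\nabla V^{*}-\epsilon')G(\nabla V^{*}-\epsilon')^{T}\nonumber\\
 & +\tfrac{1}{4}\epsilon'G\epsilon'^{T}+\tfrac{1}{2}\nabla V^{*}G\sigma'^{T}\tilde{W}_{a},\label{eq:Vstar}
\end{align}
where the second term is nonpositive. Adding (\ref{eq:V0}), (\ref{eq:E}), and (\ref{eq:Vstar}),
\begin{align*}
\dot{V}_{L}\leq{} & -\underline{q}\|x\|^{2}-\eta_{c2}\underline{c}\|\tilde{W}_{c}\|^{2}-\underline{k_{x}}\|\tilde{x}\|^{2}-k_{\theta}\underline{y}\|\tilde{\theta}\|^{2}\\
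 & -(\eta_{a1}+\eta_{a2}-\vartheta_{7}\overline{W})\|\tilde{W}_{a}\|^{2}\\
 & +2\|\tilde{W}_{c}\|\bigl(\vartheta_{1}\|x\|+\vartheta_{2}\|\tilde{\theta}\|+\vartheta_{3}\overline{Z}\|\tilde{\theta}\|\bigr)\\
 & +(\eta_{a1}+\vartheta_{7}\overline{W})\|\tilde{W}_{c}\|\|\tilde{W}_{a}\|\\
 & +\vartheta_{5}\|\tilde{W}_{c}\|+\vartheta_{6}\|\tilde{W}_{a}\|+\vartheta_{4}.
\end{align*}
The five cross terms are split using $2\|\tilde{W}_{c}\|z\leq\zeta\|\tilde{W}_{c}\|^{2}+z^{2}/\zeta$, with $\zeta=\zeta_{1}$ for the term in $\vartheta_{2}$, $\zeta=\zeta_{2}$ for the term in $\vartheta_{7}$, and $\zeta=1$ for the others. The coefficients of $\|x\|^{2}$, $\|\tilde{\theta}\|^{2}$, $\|\tilde{W}_{a}\|^{2}$, and $\|\tilde{W}_{c}\|^{2}$ become $-\iota_{x}$, $-\iota_{\theta}$, $-\iota_{a}$, and $-\iota_{c}$. Using $\vartheta_{5}\|\tilde{W}_{c}\|\leq\frac{\iota_{c}}{2}\|\tilde{W}_{c}\|^{2}+\frac{\vartheta_{5}^{2}}{2\iota_{c}}$ and its analogue for $\vartheta_{6}\|\tilde{W}_{a}\|$,
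\begin{equation}
\dot{V}_{L}\leq-v_{l}\|Z\|^{2}+\iota=-v_{l}\bigl(\|Z\|^{2}-\mu^{2}\bigr).\label{eq:VL}
\end{equation}

\emph{Boundedness.} Suppose that $r\geq\mu$ and that $\|Z(t_{1})\|\leq r<\|Z(t)\|$ for some $t_{1}<t$ in the interval. Let $t_{2}$ be the last time before $t$ at which $\|Z\|=r$. By (\ref{eq:VL}), $V_{L}$ strictly decreases on $[t_{2},t]$, so
\begin{equation}
\underline{v}(\|Z(t)\|)\leq V_{L}(t)<V_{L}(t_{2})\leq\overline{v}(r).\label{eq:trap}
\end{equation}
If $\|Z\|$ reached $\overline{Z}$ at a first time $t$, then (\ref{eq:trap}) with $r=r_{0}$ and $t_{1}=t_{0}$ would contradict (\ref{eq:domain}). Thus $\|Z\|<\overline{Z}$ throughout. Together with (\ref{eq:Gbound}), this confines the solution to a compact subset of the state space. The solution is therefore defined, and (\ref{eq:VL}) holds, on all of $[t_{0},\infty)$.

Let $r\in(\mu,\overline{Z}]$. Since $V_{L}(t_{0})\leq\overline{v}(r_{0})$ and $V_{L}\geq0$, (\ref{eq:VL}) forces $\|Z(t_{1})\|\leq r$ for some $t_{1}\in[t_{0},t_{0}+T_{r}]$. At each later time, either $\|Z\|\leq r$ or (\ref{eq:trap}) applies, and (\ref{eq:UUB}) holds in both cases. Finally, (\ref{eq:policy}) follows from $\hat{u}-u^{*}=\frac{1}{2}R^{-1}g^{T}(\sigma'^{T}\tilde{W}_{a}+\epsilon'^{T})$.
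\end{IEEEproof}

\begin{rem}\label{rem:compare}
Positivity of the numbers in (\ref{eq:gains}) is precisely the set of gain conditions \cite[(31)]{KWD}. Condition (\ref{eq:domain}) corresponds to the choice $\overline{Z}=\underline{v}^{-1}(\overline{v}(r_{0}))$ in \cite[Remark 1]{KWD}. With that choice, $r_{0}<\overline{Z}$ is automatic if $\underline{\Gamma}<\overline{\Gamma}$, because then $\underline{v}<\overline{v}$ away from zero. Here, as there, the constants depend on $\chi$ and $\overline{Z}$, and it is not claimed that the conditions can be met for every plant and initial state.

In \cite{KWD}, $\iota$ is written in place of the radius $\mu$. Later results such as \cite{StaF,Track} use the analogue of $\mu$, and the bound $\|Z\|\leq\overline{Z}$ is false without the correction. For example, let $Y=x$, $\theta^{*}=-1$, $g=0$, $Q=2$, and $\sigma=x^{2}$, so that $W^{*}=\overline{W}=1$ and $\epsilon=0$. The gain conditions hold for small $\zeta_{1}$ and large $\eta_{c2}$ and $k_{\theta}$. If $Z(t_{0})=0$, then $\hat{W}_{c}\equiv1$ and $\tilde{W}_{a}\to\eta_{a2}/(\eta_{a1}+\eta_{a2})$, whereas $\iota=\eta_{a2}^{2}/(\eta_{a1}+2\eta_{a2})$. For quadratic $\underline{v}$ and $\overline{v}$, the uncorrected $\overline{Z}$ is a fixed multiple of $\iota$, and is exceeded when $\eta_{a2}$ is small.
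\end{rem}

\begin{rem}\label{rem:zero}
Let Assumptions \ref{ass:plant}--\ref{ass:rank} hold, and suppose that $x(t)\in\chi$ and (\ref{eq:Gbound}) are known for all $t\geq t_{0}$, as they are provisionally in \cite[Section IV]{KWD}. Then the single gain condition $\eta_{c2}\underline{c}>\eta_{a1}/2$ makes $Z$ UUB. Indeed, Lemma \ref{lem:energy} with $W=0$ has $e_{a}=0$ and $\|e_{c}\|=\|b\|\leq\bar{b}\triangleq(\sum\bar{s}_{i})\max_{\chi}x^{T}Qx$. With $w\triangleq[\hat{W}_{c}^{T},\hat{W}_{a}^{T}]^{T}$ and $\kappa\triangleq\min\{\eta_{c2}\underline{c}-\frac{1}{2}\eta_{a1},\frac{1}{2}\eta_{a1}+\eta_{a2}\}$,
\[
\dot{E}\leq-\kappa\|w\|^{2}+\bar{b}\|w\|\leq-\frac{\kappa}{2}\|w\|^{2}+\frac{\bar{b}^{2}}{2\kappa}.
\]
Since $E$ lies between two positive multiples of $\|w\|^{2}$, the weights are UUB, and $\tilde{x}$ and $\tilde{\theta}$ decay exponentially by (\ref{eq:V0}). The rest of (\ref{eq:gains}) thus serves only to keep the state in $\chi$ and to obtain the bound (\ref{eq:UUB}).
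\end{rem}

\section{Conclusion}

The actor and critic update laws of \cite{KWD} are written as one linear time-varying system with a skew-symmetric coupling. This form yields an energy inequality about an arbitrary weight vector, with no expansion of the BE or of the actor law. Under the original rank and gain conditions, and the domain condition with its corrected radius, the inequality shows that the state, the estimation errors, and the policy error are UUB.

\end{document}
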